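\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Finding Rare Features in Arbitrary Representations:\\ Provable Recovery via Frequency-Tuned Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovery guarantees for sparse autoencoders (SAEs) and dictionary learning assume that the whole representation is a sparse code over a well-behaved dictionary, usually with equally frequent features. We remove this global model. Write a token as $x=hv+r$, where $v$ is one feature of frequency $f$ and $r$ is everything else. The background $r$ may be dense, nonlinear or hierarchical, and the only bound on its size is that tokens have squared norm at most $s$. We prove that if the feature can be read linearly and cannot be predicted from its background, then neurons tuned to frequency $f$ recover both its direction and its activations without labels. They use $\widetilde O(s/f)$ tokens and width $O(s/f)$, and both are optimal up to logarithms. Given one token that contains the feature, $O(s)$ neurons and time nearly linear in $1/f$ suffice, so the rest of the dictionary never has to be learned. For random feature directions the result holds up to $s\approx\sqrt d$ in dimension $d$. Under the bipartite planted clique conjecture, no efficient algorithm has a comparable guarantee beyond that point.
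\end{abstract}

\begin{tcolorbox}[title=TL;DR,colback=blue!4]
\begin{enumerate}[leftmargin=1.5em,itemsep=1pt]
\item \textbf{A framework for one feature at a time.} Two conditions on a single feature replace a generative model of the data.
\item \textbf{A mechanism for frequency selectivity.} A bias does not filter out frequent features. Early-stopped SGD on the sparsity penalty does.
\item \textbf{Recovery in an arbitrary background,} with near-optimal sample size and width. This covers Zipf frequencies, hierarchies and unexplained dense components.
\item \textbf{Local recovery.} The features of a given token can be found without training a full SAE.
\end{enumerate}
\end{tcolorbox}

\tableofcontents

\section{Introduction}

Sparse autoencoders decompose the activations of a language model into directions that are meant to stand for single concepts \cite{bricken,templeton,gao}. To use them for auditing, one wants a completeness guarantee: if the model represents a concept linearly, training should find it. The concepts of greatest interest are often the rare ones.

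Chen, Sheen, Xiong, Wang and Yang \cite{chen} proved a recovery theorem for an SAE training rule, bias adaptation, that holds each neuron at a target firing frequency. Their theorem treats data that are exact combinations of a constant number $k$ of Gaussian features, all about equally frequent. For equal coefficients it needs at least $n^{1+k/2}$ neurons to find $n$ features. They also proposed that neurons \emph{resonate} with features of matching frequency, so that groups with different targets can cover an uneven spectrum. Their theorem does not reach that case.

Real activations depart from such models in several ways at once. Concept frequencies are thought to follow power laws \cite{synth}. Specific concepts imply general ones \cite{absorption}. Part of each activation is left unexplained by trained dictionaries \cite{dark}. A theorem about the whole dictionary says nothing once any part of its model fails. This suggests two questions.
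\begin{enumerate}[leftmargin=2em]
\item Which properties of \emph{one} feature make it identifiable, whatever else the representation contains?
\item Can frequency-tuned neurons find every such feature, at a cost set by that feature's own frequency?
\end{enumerate}

We answer both. We call a feature \emph{atomic} if its background barely projects on its direction and no linear test on the background predicts that it is present. We then give an algorithm, Group Frequency Filtering (GFF), that recovers every atomic feature (Theorem~\ref{thm:main}).

One consequence is that every dataset that Chen et al.\ show to be identifiable is also efficiently learnable, without Gaussianity or balance (Corollary~\ref{cor:decomp}). Another is that on Zipf data, $N$ tokens reveal the rare features down to rank $N/\mathrm{polylog}(d)$, even when far more features exist (Corollary~\ref{cor:zipf}).

\begin{table}[h]
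\centering\small
\begin{tabular}{llll}
\toprule
Guarantee & What is modelled & Frequencies & Sparsity or energy\\
\midrule
Clustering and neural rules \cite{agm,agmm} & whole dictionary & balanced & below $\sqrt d$\\
Higher moments \cite{bks,nw} & whole dictionary & balanced & beyond $\sqrt d$\\
Bias adaptation \cite{chen} & whole dictionary & balanced & constant\\
GFF (this paper) & one feature & any profile & below $\sqrt d$\\
\bottomrule
\end{tabular}
\caption{Assumptions behind feature recovery guarantees.}
\end{table}

\subsection{Related Works}

\paragraph{SAE theory.}
The closest work is \cite{chen}, from which we take the question and the geometric grid of target frequencies. Recent papers study what sparse dictionaries represent \cite{dorrell,peng}. Experiments indicate that trained SAEs can miss nested features even on synthetic data \cite{plascencia}.

\paragraph{Sparse dictionary learning.}
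Provable algorithms use clustering \cite{agm,aan}, iterative refinement \cite{agmm,christie} or higher moments \cite{bks,nw}. Awasthi and Vijayaraghavan \cite{av} allow largely arbitrary supports. These results model all of the data as a sparse code, up to controlled noise. Bhaskara and Tai \cite{bt} avoid incoherence and randomness, but guarantee reconstruction rather than recovery. List-decodable mean estimation \cite{csv} permits arbitrary other data, but under a covariance bound its error grows like $f^{-1/2}$.

\paragraph{Techniques we build on.}
Training a detector from one example against a large background is the idea of exemplar SVMs \cite{exemplar}. A related heuristic was used for unsupervised discovery in \cite{patches}. Isolating a feature as the common neighbourhood of two samples comes from \cite{agm,aan}. We use the non-expansiveness of convex SGD steps \cite{hrs} and the self-bounding property of smooth losses \cite{sst}. Our computational lower bound is a short application of known reduction tools \cite{mawu,bbh,bb}.

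\paragraph{Notation.}
Norms are Euclidean. A \emph{token} is an independent sample of the activation $x\in\RR^d$. We fix $\Lambda\ge1$ throughout. All constants, including those in $O(\cdot)$, depend only on $\Lambda$ unless stated otherwise. The notation $\widetilde O$ also hides logarithms.

\section{Preliminaries}

Consider the concept ``okapi''. A token that expresses it also carries ``animal'', its position in the text, and much that we cannot name. We want the okapi direction without describing any of the rest.

\paragraph{A model for one feature.}
A \emph{feature} of $x$ is a unit vector $v$ together with a decomposition
\begin{equation}\label{eq:model}
x=hv+r,\qquad 0\le h\le\Lambda,\qquad h+\|r\|\le\sqrt s .
\end{equation}
The \emph{activation} $h$ and the \emph{background} $r$ are random and may be dependent. The \emph{frequency} is $f=\PP(h>0)>0$. We fix the scale by requiring $\PP(h\ge1)\ge f/\Lambda$. The \emph{energy} $s$ plays the role of sparsity, since a sum of $k$ nearly orthogonal features of unit size has $s=O(k)$.

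\paragraph{SAE neurons and recovery.}
A tied JumpReLU neuron with unit weight $w$ and threshold $1/2$ outputs $\ip wx\,w$ when $\ip wx\ge1/2$, and zero otherwise. For any vector $w$ we say that $w$ \emph{fires} on $x$ if $\ip wx\ge1/2$. A unit vector $w$ \emph{$\eta$-recovers} the feature if
\begin{equation}\label{eq:recover}
\ip wv\ge1-\eta,\qquad
\EE\bigl[|\ip wx-h|\bigm|h>0\bigr]\le\eta,\qquad
\PP\bigl(h=0,\ |\ip wx|\ge\tfrac12\bigr)\le\eta f .
\end{equation}
The last condition is monosemanticity: false activations are rare compared with the feature itself.

\paragraph{Baseline method.}
The rule analysed in \cite{chen} adds a positive multiple of $G=\EE[\varphi(\ip wx)x]$ to $w$ and normalizes. For ReLU with bias $b\le0$, the function $\varphi(y)=(2y+b)\mathbf 1\{y>-b\}$ is nonnegative and nondecreasing. No choice of biases makes this rule reject frequent features.

\begin{proposition}[A bias is not a frequency filter]\label{prop:bias}
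Let the features be orthonormal with activations in $\{0,1\}$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Let $v$ have frequency $f\le1/2$, let $k$ other features have frequency $1/2$, and let all be independent. Start at a token containing $v$. With probability at least $1-2^{-k}$, we have $\ip wv\le1/\sqrt2$ at all times, for every schedule of biases and step sizes.
\item If another feature is present whenever $v$ is, then every nonzero $G$ has cosine at most $1/\sqrt2$ with $v$.
\end{enumerate}
\end{proposition}

\section{Algorithm: Group Frequency Filtering}

\subsection{Algorithm Motivations}

\paragraph{Component 1: filtering.}
Set a neuron's weight equal to a token, and run SGD on the sparsity penalty alone. Each response erodes the part of the weight that caused it. After a suitable time, everything frequent has been suppressed, while a rare feature has appeared too seldom to be affected. The training time therefore sets a cut-off frequency.

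\paragraph{Component 2: voting.}
A filtered neuron may still respond to about $s$ rare features, and to unrelated rare tokens. To isolate one feature we use two tokens, an \emph{anchor} and a \emph{partner}. A third token is selected if the anchor's neuron fires on it and its own neuron fires on the partner.

\paragraph{Component 3: fitting.}
The mean of the selected tokens contains ``okapi'' but also ``animal''. We reconstruct these tokens under the sparsity penalty, which removes the frequent part.

\subsection{Implementation Details}

Given $s$, an accuracy $\eta\in(0,1)$ and a target frequency $p\in(0,1]$, put
\[
c_0=10^{-6}\Lambda^{-4},\qquad \tau=c_1\eta,\qquad L=C_1\log\frac{s}{\tau p},
\]
where $c_1$ is a small constant and $C_1$ a large one. For a threshold $\theta>0$, let $\beta=L/\theta$ and
\[
\psi_\theta(y)=\beta^{-1}\log\bigl(1+e^{\beta(y-\theta)}\bigr)+\beta^{-1}\log\bigl(1+e^{\beta(-y-\theta)}\bigr).
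\]
This is the $\ell_1$ penalty on a softplus neuron and its mirror image.

\paragraph{The filter.}
Let $\alpha=1/(8Ls)$ and $T=\lceil c_0/(\alpha p)\rceil$. Draw tokens $x_1,\dots,x_T$ and a uniform $J\in\{0,\dots,T-1\}$. They define a random map $\Phi(u)=w_J$, where
\begin{equation}\label{eq:filter}
w_0=u,\qquad w_t=w_{t-1}-\alpha\,\psi_{1/8}'(\ip{w_{t-1}}{x_t})\,x_t .
\end{equation}

\paragraph{The fit.}
Let $\lambda=c_0/p$, $\alpha'=\tau^2p/(Ls)$ and $T'=\lceil1/(\alpha'\tau)\rceil$. The routine $\mathrm{Fit}(m)$ starts at $0$ and takes $T'$ SGD steps of size $\alpha'$ on the loss
\begin{equation}\label{eq:fit}
\ell(w;x)=\tfrac12\|w-m\|^2+\lambda\,\psi_\tau(\ip wx).
\end{equation}
It picks one of $w_0,\dots,w_{T'-1}$ uniformly and returns it normalized, unless it is zero.

\begin{tcolorbox}[title=One round of GFF at target frequency $p$,colback=white]
\begin{enumerate}[leftmargin=1.5em,itemsep=1pt]
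\item Draw, independently, two filters $\Phi,\Phi'$, then $\lceil12\Lambda/p\rceil$ anchor tokens, as many partner tokens, $\lceil8\Lambda s/(\tau^2p)\rceil$ voter tokens, and $T'$ tokens shared by all calls to $\mathrm{Fit}$.
\item For each anchor $a$ and partner $b$ such that $\Phi(a)$ fires on $b$, let
\[
S_{a,b}=\{y:\ \Phi(a)\text{ fires on }y,\ \ \Phi'(y)\text{ fires on }b\}.
\]
\item For each such pair with a voter in $S_{a,b}$, let $m$ be the mean of those voters, and output the neuron $\mathrm{Fit}(m)$.
\end{enumerate}
\end{tcolorbox}

The full algorithm has one group for each $p=1,\frac12,\frac14,\dots,p_{\min}$. Each group runs $\lceil\log(1/\delta)\rceil$ independent rounds, where $\delta$ is the allowed failure probability per feature. The costs form geometric series, so the last group dominates.

\section{Identifiability of Features}

\subsection{Main Results on Identifiability}

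A decomposition \eqref{eq:model} is far from unique. One can move part of the background into the feature, or merge unrelated features into one. The next definition limits these ambiguities.

\begin{definition}[Atomic feature]\label{def:atomic}
Let $\gamma\in(0,1)$ and $\rho=\gamma s^{-5/2}$. A feature is \emph{$\gamma$-atomic} if it satisfies the following two conditions.
\begin{description}[leftmargin=1.5em]
\item[(A1) Readability.] One of the following holds.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $|\ip vr|\le\gamma/s$ almost surely.
\item The direction $v$ is drawn once, uniformly from the sphere and independently of $(h,r)$, and $s\log^2\frac{2s}{\gamma f}\le\gamma\sqrt d$.
\end{enumerate}
\item[(A2) Unpredictability.] For every unit vector $w$ and every $t\ge\gamma/\sqrt s$,
\[
\PP\bigl(h>0,\ |\ip wr|>t\bigr)\le\rho\,\Bigl(\PP\bigl(h=0,\ |\ip wr|>t\bigr)+f\Bigr).
\]
\end{description}
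\end{definition}

Condition (A1b) is the Gaussian-feature assumption of \cite{chen}, imposed on one feature only. Condition (A1a) is deterministic and does not involve the dimension.

\begin{theorem}[Atomic features are few]\label{thm:ident}
There are constants $c,C>0$ with the following property. For any law of $x$ and any $\eta\in(0,1)$, consider $c\eta$-atomic features of type \textup{(A1a)} with frequencies in $(p/2,p]$. If their directions are pairwise more than $3\sqrt\eta$ apart, then there are at most $Cs/p$ of them.
\end{theorem}

Up to small perturbations, these features therefore form a finite dictionary in each frequency band. That dictionary is determined by the data alone, whether or not it reconstructs the data.

\subsection{Discussion on Unpredictability}

Condition (A2) holds in three different situations.
\begin{itemize}[leftmargin=1.5em]
\item \textbf{Independence.} If $h$ is independent of $r$ and $f\le\rho/2$, it holds for every law of $r$.
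\item \textbf{Hierarchy.} More generally, it holds if $\PP(h>0\mid r)\le\rho/2$, since then $\PP(h>0\mid r)\le\rho\,\PP(h=0\mid r)$. The feature may imply any number of parents with certainty, provided that no background makes it likely.
\item \textbf{Low co-occurrence.} For an incoherent dictionary it follows from a bound on pairwise co-occurrence, with no independence (Corollary~\ref{cor:decomp}).
\end{itemize}

\section{Dynamics Analysis: Every Atomic Feature Is Recovered}

\subsection{Main Theorem on Training Dynamics}

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that the following holds for all $\eta\in(0,1)$. Consider any $c\eta$-atomic feature with frequency $f\in(p/2,p]$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Unsupervised recovery.} With probability at least $0.9$, one round of GFF outputs a neuron that $\eta$-recovers the feature. The round reads
\[
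O\Bigl(\frac{s}{\eta^3f}\log\frac{2s}{\eta f}\Bigr)
\]
tokens. In expectation it outputs $O(s/f)$ neurons and takes $\widetilde O(ds^2/(\eta^3f^2))$ arithmetic operations.
\item \textbf{Local recovery.} Replace the anchors by a single token drawn conditionally on $h\ge1$. The same guarantee holds, with $O(s)$ neurons and $\widetilde O(ds^3/(\eta^3f))$ operations in expectation.
\end{enumerate}
Under \textup{(A1b)}, these statements hold for all $v$ outside a set of measure $f^2$.
\end{theorem}

See Appendix~\ref{app:main} for the proof. The number of other features, their frequencies and their geometry do not enter the bounds. In ordinary SAEs, a concept of frequency $f$ tends to appear only at a width of order $1/f$ \cite{templeton}. Part (ii) shows that this width is not needed to interpret a given token.

\subsection{Consequences for Dictionary Models}

\begin{corollary}[Decomposable data]\label{cor:decomp}
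Let $x$ be a uniformly random row of $X=HV$. Suppose the $n$ rows of $V$ are unit vectors with $|\ip{v_i}{v_j}|\le\mu$ for $i\ne j$. Suppose $H$ has entries in $[0,\Lambda]$, at most $k$ nonzero entries per row, and nonzero entries averaging at least $2$ in each column. Put $s=k^2\Lambda^2$, $\gamma=c\eta$ and $\rho_2=\max_{i\ne j}\PP(h_j>0\mid h_i>0)$. If
\[
\mu\le\frac{\gamma^2}{2s^2}\qquad\text{and}\qquad\rho_2\le\frac{\gamma^3}{2s^{9/2}},
\]
then GFF $\eta$-recovers all $n$ features with probability $1-1/n$. It uses $O(s\log n/f_{\min})$ neurons in expectation, where $f_{\min}$ is the least frequency.
\end{corollary}After rescaling, this covers every dataset that is decomposable in the sense of \cite{chen}, where $k=O(1)$, $\mu=o(1)$ and $\rho_2\ll n^{-1/2}$. A small constant $\rho_2$ is enough, so $n^{-1/2}$ is not a barrier to efficient recovery. In the balanced case the width is $\widetilde O(n)$.

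\begin{corollary}[Arbitrary frequency profiles]\label{cor:zipf}
Let $x=\xi+\sum_{i\le n}h_iv_i$. Here the $v_i$ are uniform unit vectors, $h_i\in\{0\}\cup[1,\Lambda]$ has frequency $f_i$, and $\xi$ is any random vector. Suppose all of these are independent, and
\[
\textstyle\sum_if_i\le k,\qquad\|\xi\|^2\le k,\qquad\log^2d\le k\le\sqrt d/\log^3d .
\]
Fix $\eta$ and $A$, and let $n,N\le d^A$. Then GFF, run on $N$ tokens, with probability $1-o(1)$ $\eta$-recovers every feature with
\[
C_{\eta,A}\,k\log^2d/N\le f_i\le k^{-3}.
\]
\end{corollary}

For Zipf's law $f_i=\min\{1,k/(i(1+\log n))\}$, this includes all ranks from $k^4$ to $N/\mathrm{polylog}(d)$. The dictionary may be much larger than the sample.

\subsection{Key Conditions for Reliable Feature Recovery}

Corollary~\ref{cor:zipf} allows $k/f$ features of frequency $f$ with $s=O(k)$, so the width $s/f$ cannot be improved. The sample size and the energy threshold are already tight for a Gaussian background.

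For the threshold we use the \emph{bipartite planted clique conjecture} \cite{bb} in the following form. Let $N$ and $d$ be polynomial in one another, $K=o(\sqrt N)$ and $K'=o(\sqrt d)$. Then no randomized polynomial-time test distinguishes, with constant advantage, a uniform $N\times d$ binary matrix from one in which a random $K\times K'$ submatrix is set to ones.

\begin{proposition}[Optimality]\label{prop:lower}
Let $v$ be uniform, $h\sim\mathrm{Bernoulli}(f)$ and $r\sim\mathcal N(0,\frac{s}{8d}I)$, independently. An algorithm reads $N$ tokens and outputs $\mathrm{poly}(d)$ unit vectors. It succeeds if one of them has $\ip wv\ge1/2$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $N\le s/(100f)$, the success probability is below $1/2$ for large $d$.
\item Fix $\nu\in(0,1/2)$ and $A>0$. Let $s=d^{1/2+\nu}$, $f=d^{-A}$ and $N=\lfloor f^{-2+\nu}\rfloor$. Under the conjecture, no polynomial-time algorithm succeeds with probability $1/2$ for all large $d$.
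\end{enumerate}
\end{proposition}

For $s\ge4$, a token of this model violates the norm bound in \eqref{eq:model} only with probability $e^{-\Omega(d)}$.

\begin{tcolorbox}[title=Take-away from the Energy Condition,colback=blue!4]
Below energy $\sqrt d$, a rare independent feature is about as easy to find in an arbitrary background as in Gaussian noise. Above $\sqrt d$, under the conjecture, efficient recovery needs about $1/f^2$ tokens even in Gaussian noise.
\end{tcolorbox}

\section{Proof Overview}

\subsection{The Filter Keeps Rare Features and Fires Rarely}
Every response in \eqref{eq:filter} lowers $\|w\|^2$, which starts at no more than $s$. Hence the filtered neuron responds to only an $O(sp)$ fraction of tokens, for any data distribution. Tokens that contain the feature are too few to change $\ip wv$ much.

The other tokens act on $\ip wv$ through the leakage $\varepsilon\approx|\ip vr|$. Adding up their effects gives $s\varepsilon$, which for random $v$ would require $s\ll d^{1/3}$. To reach $\sqrt d$, we compare the run with one from which the feature has been deleted. Convexity and smoothness make the squared distance between the two runs second order in the leakage, of size about $s\varepsilon^2$.

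\subsection{Rare Neurons Respond to All of a Feature or None of It}
By (A2), a neuron that rarely responds in general also rarely responds to the backgrounds that accompany the feature. On a typical token $b$ containing the feature, we therefore have $\ip{\Phi'(y)}b\approx h(y)h(b)$. So $b$ tests whether $y$ contains the feature.

This test errs with probability $O(\rho s)$, which may be far larger than $f$. We apply it only to the $O(sf)$ fraction of tokens on which $\Phi(a)$ fires. The mass that is wrongly selected is then $O(\rho s^2f)$.

\subsection{The Fit Removes the Shared Background}
A weight that correlates with the feature's mean background must, by (A2), respond far more often than the feature occurs. The penalty makes this unprofitable. The minimizer of the expected loss \eqref{eq:fit} is thus close to a multiple of $v$, and the same inequality bounds its false activations.

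\section{Conclusion and Future Work}

\paragraph{Conclusion.}
Provable feature recovery does not need the superposition hypothesis to hold for the whole representation. A feature that is readable and unpredictable can be found on its own, from a nearly minimal number of tokens, by neurons tuned to its frequency.

\paragraph{Limitations and future work.}
GFF is a staged algorithm. We prove nothing about end-to-end SAE training, and we report no experiments. The guarantee is completeness: GFF may also output duplicates and neurons that match no atomic feature. Features more frequent than $\gamma s^{-5/2}$ need not be covered, and we have not optimized that exponent. It is open whether an arbitrary background can be handled beyond energy $\sqrt d$ with polynomially more tokens.

\appendix

\section{Properties of the Filter}

\paragraph{Notation.}
We choose $c_1$ small, then $C_1$ large, then $c$ small, and set $\gamma=c\eta$. In Appendices A and B, the letter $C$ denotes constants that depend on $\Lambda$ but not on $c_1,C_1,c$. We assume $p/2<f\le p$ and put $\zeta=(\tau f/s)^2$. A token $y$ has decomposition $y=h(y)v+r(y)$.

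\subsection{The Penalty}

Let $\sigma$ be the logistic function. Write $\psi=\psi_\theta$ and
\[
g(y)=\psi'(y)=\sigma(\beta(y-\theta))-\sigma(\beta(-y-\theta)),\qquad
\pi(y)=\sigma(\beta(y-\theta))+\sigma(\beta(-y-\theta)).
\]
The function $g$ is odd. Since $\beta\theta=L$ is large and $0\le\sigma'\le\min\{\sigma,1/4\}$, we have
\begin{gather}
(|y|-\theta)_+\le\psi(y)\le|y|+\theta,\qquad \psi(y)\le\theta e^{-L/2}\ \text{ if }|y|\le\theta/2,\label{eq:psi}\\
|g|\le\min\{1,\pi\},\qquad0\le g'\le\beta\min\{1,\pi\},\qquad\pi(y+z)\le e^{\beta|z|}\pi(y),\label{eq:g}\\
\pi(y)\le(4/\theta)\,y\,g(y)+2e^{-L/2}.\label{eq:pi}
\end{gather}
To check \eqref{eq:pi}, note that both terms of $\pi$ are at most $e^{-L/2}$ when $|y|\le\theta/2$. Otherwise the smaller term is at most a third of the larger, so $|g|\ge\pi/2$. Finally, $g^2\le2\beta\psi$, because $\psi$ is nonnegative and $\beta$-smooth.

\subsection{Sparse Activation}

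In the rest of this appendix $\theta=1/8$, so that $\alpha=1/(\beta s)$ and $c_0/p\le\alpha T\le2c_0/p$.

\begin{lemma}\label{lem:rare}
Run \eqref{eq:filter} with any vectors $u,x_1,\dots,x_T$ of squared norm at most $s$, and let $y_t=\ip{w_{t-1}}{x_t}$. Then $\|w_t\|^2\le s$ for all $t$, and $\sum_t\alpha\pi(y_t)\le33s$. If the $x_t$ are tokens and $x$ is an independent token, then for each fixed $u$,
\[
\PP\bigl(|\ip{\Phi(u)}x|\ge1/8\bigr)\le Csp .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:g}, $g(y)^2\le\beta yg(y)$. Hence
\[
\|w_t\|^2\le\|w_{t-1}\|^2-2\alpha y_tg(y_t)+\alpha^2s\,g(y_t)^2\le\|w_{t-1}\|^2-\alpha y_tg(y_t).
\]
This gives the norm bound and $\sum_t\alpha y_tg(y_t)\le s$. The second claim follows from \eqref{eq:pi}, since $2e^{-L/2}\alpha T\le1$.

The variable $y=\ip{\Phi(u)}x$ has the law of $y_{J+1}$. Thus $\EE[yg(y)]\le s/(\alpha T)\le sp/c_0$. As $yg(y)\ge1/20$ for $|y|\ge1/8$, Markov's inequality gives the last claim.
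\end{proof}

\subsection{Preservation of the Feature}

Call a token $u$ \emph{faithful} for $\Phi$ if $|\ip v{\Phi(u)}-h(u)|\le1/(8\Lambda)$.

\begin{lemma}\label{lem:faithful}
Let $u$ be a token independent of $\Phi$. Then
\[
\PP(u\text{ is not faithful})\le\zeta,\qquad\PP\bigl(|\ip vr|>\tau/(2\Lambda)\bigr)\le\zeta .
\]
Under \textup{(A1b)}, this holds for all $v$ outside a set of measure $2\zeta\le f^2$.
\end{lemma}

\begin{proof}
Write $u=h_0v+r_0$ and $x_t=h_tv+r_t$. The number $M$ of indices $t\ge1$ with $h_t>0$ is binomial, with mean at most $2c_0/\alpha$. By the Chernoff bound,
\begin{equation}\label{eq:few}
\alpha M\le12c_0
\end{equation}
except with probability $2^{-12c_0/\alpha}=2^{-96c_0Ls}$. For large $C_1$ this is at most $\zeta^2/2$. Assume \eqref{eq:few}.

\paragraph{Case (A1a).}
The second claim is immediate. For the first, \eqref{eq:g} and Lemma~\ref{lem:rare} give
\[
|\ip v{w_J}-h_0|\le\frac\gamma s+\sum_t\alpha|g(y_t)|\Bigl(h_t+\frac\gamma s\Bigr)\le34\gamma+12c_0\Lambda\le\frac1{8\Lambda}.
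\]

\paragraph{Case (A1b), Step 1: a run without the feature.}
Let $\varepsilon=\sqrt{2sL/d}$. Condition (A1b) gives $sL^2\le C_1^2\gamma\sqrt d$. For small $c$ it follows that
\begin{equation}\label{eq:eps}
\varepsilon\le\frac{\tau}{2\Lambda}\le\frac1{16\Lambda},\qquad2\Lambda\varepsilon\beta\le1,\qquad99\,\beta\varepsilon^2s\le c_0 .
\end{equation}
Define $\bar w_0=r_0$, $\bar y_t=\ip{\bar w_{t-1}}{r_t}$ and $\bar w_t=\bar w_{t-1}-\alpha g(\bar y_t)r_t$. Lemma~\ref{lem:rare} applies to this run. All the vectors $r_t$ and $\bar w_t$ have norm at most $\sqrt s$ and are independent of $v$. By the spherical cap bound, all have inner product with $v$ in $[-\varepsilon,\varepsilon]$, except with probability $4(T+1)e^{-L}\le\zeta^2/2$. Assume this as well.

\paragraph{Step 2: one step of the comparison.}
Let $\Delta_t=w_t-\bar w_t-h_0v$, so that $\Delta_0=0$. We show by induction that $\|\Delta_t\|\le1/(16\Lambda)$. Put
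\[
z=\ip{\Delta_{t-1}}{r_t},\qquad\omega=h_0\ip v{r_t}+h_t\ip{w_{t-1}}v .
\]
Then $y_t=\bar y_t+z+\omega$. So $g(y_t)-g(\bar y_t)=q(z+\omega)$, where $q\in[0,\beta]$ is the average of $g'$ between $\bar y_t$ and $y_t$. Therefore
\[
\Delta_t=\widetilde\Delta_t-\alpha g(y_t)h_tv,\qquad\text{where}\quad\widetilde\Delta_t=\Delta_{t-1}-\alpha q(z+\omega)r_t .
\]
Since $\alpha q\|r_t\|^2\le1$,
\begin{equation}\label{eq:second}
\|\widetilde\Delta_t\|^2-\|\Delta_{t-1}\|^2\le\alpha q\bigl((z+\omega)^2-2z(z+\omega)\bigr)=\alpha q(\omega^2-z^2).
\end{equation}
The right side is positive only when $|z|\le|\omega|$, so we bound it in that case.
\begin{itemize}[leftmargin=1.5em]
\item Suppose $h_t=0$. Then $|\omega|\le\Lambda\varepsilon$, so $|y_t-\bar y_t|\le1/\beta$ and $q\le3\beta\pi(\bar y_t)$ by \eqref{eq:g}. By Lemma~\ref{lem:rare} and \eqref{eq:eps}, all such steps together contribute at most $99\beta\Lambda^2\varepsilon^2s\le c_0\Lambda^2$ to \eqref{eq:second}.
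\item Suppose $h_t>0$. The induction hypothesis gives $|\ip{w_{t-1}}v|\le2\Lambda$, so $|\omega|\le3\Lambda^2$. Also $q(\omega^2-z^2)\le|g(y_t)-g(\bar y_t)|\,|\omega-z|\le4|\omega|$. By \eqref{eq:few}, all such steps together contribute at most $144c_0\Lambda^2$.
\end{itemize}

\paragraph{Step 3: summation.}
The remaining terms $\alpha g(y_t)h_tv$ have total norm at most $12c_0\Lambda$. If $D_0=0$ and $0\le D_t\le(D_{t-1}^2+a_t)^{1/2}+b_t$ with $a_t,b_t\ge0$, then $D_t\le(\sum_{j\le t}a_j)^{1/2}+\sum_{j\le t}b_j$. Hence
\[
\|\Delta_t\|\le\sqrt{145c_0}\,\Lambda+12c_0\Lambda\le1/(16\Lambda),
\]
which closes the induction. Thus $|\ip v{w_J}-h_0|\le\varepsilon+\|\Delta_J\|\le1/(8\Lambda)$.

Averaged over $v$, each probability in the lemma is therefore at most $\zeta^2$. Markov's inequality in $v$ finishes the proof.
\end{proof}

\section{Dynamics Analysis: Proof of Theorem~\ref{thm:main}}\label{app:main}

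Fix a direction $v$ for which Lemma~\ref{lem:faithful} holds. An \emph{example} is a token conditioned on $h\ge1$, an event of probability at least $f/\Lambda$.

\subsection{The Vote Selects the Feature}

Let $a$ and $b$ be the first anchor and the first partner with $h\ge1$. Both exist except with probability $2e^{-6}<0.01$. Given that they exist, they are independent examples. In part (ii) of the theorem, $a$ is the given token. Let $S=S_{a,b}$, and let $m$ be the mean of the voters in $S$.

\begin{lemma}\label{lem:vote}
With probability at least $0.95$, the tokens $a,b$ exist, $\Phi(a)$ fires on $b$, and for a fresh token $x$,
\[
\PP(x\in S,\,h\ge1)\ge\frac f{2\Lambda},\qquad
\PP(x\in S,\,h=0)\le\frac{\tau f}{\sqrt s},\qquad
\bigl\|m-\EE[x\mid x\in S]\bigr\|\le10\tau .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: all or nothing.}
Fix a token $u$, and let $y$ be an example independent of the filter. If $\Phi(u)\ne0$, apply (A2) with $w=\Phi(u)/\|\Phi(u)\|$ and $t=1/(8\|\Phi(u)\|)\ge\gamma/\sqrt s$. Note that $x=r$ when $h=0$. Averaging over $\Phi$ and using Lemma~\ref{lem:rare}, we get
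\begin{equation}\label{eq:quiet}
\PP\bigl(|\ip{\Phi(u)}{r(y)}|>1/8\bigr)\le\frac\Lambda f\,\rho\,(Csp+f)\le C\rho s .
\end{equation}
Outside this event, if $u$ is faithful, then
\begin{equation}\label{eq:product}
\bigl|\ip{\Phi(u)}y-h(u)h(y)\bigr|\le1/4 .
\end{equation}
In that case $\Phi(u)$ fires on $y$ if $h(u)\ge1$, and does not fire if $h(u)=0$. The same holds for $\Phi'$.

\textbf{Step 2: examples are selected.}
Let $u$ and $y$ be independent examples. By Lemma~\ref{lem:faithful} and Step 1, $\Phi(u)$ fails to fire on $y$ with probability at most $\Lambda\zeta/f+C\rho s\le1/400$. This applies to the pair $(a,b)$. It also shows that $\PP(x\notin S\mid h\ge1)$ has mean at most $1/200$. By Markov's inequality, the first bound of the lemma fails with probability at most $0.01$.

\textbf{Step 3: other tokens are not.}
Suppose $h(x)=0$ and $x\in S$. By \eqref{eq:product}, either $x$ is not faithful for $\Phi'$, or
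\[
\Phi(a)\text{ fires on }x\qquad\text{and}\qquad|\ip{\Phi'(x)}{r(b)}|>1/8 .
\]
The first of these two events has probability at most $Csp$ by Lemma~\ref{lem:rare}. Given $(\Phi,a,x)$, the second has probability at most $C\rho s$ by \eqref{eq:quiet}, because $(\Phi',b)$ is independent of $(\Phi,a,x)$. So $\PP(x\in S,h=0)$ has mean at most
\[
\zeta+C\rho s^2f=\zeta+C\gamma f/\sqrt s\le0.01\,\tau f/\sqrt s .
\]
The second bound therefore fails with probability at most $0.01$.

\textbf{Step 4: the empirical mean.}
Given a set $S$ that satisfies the first bound, the number of voters in $S$ is binomial with mean at least $2s/\tau^2$. It is at least $s/\tau^2$ except with probability $0.01$. Given such a count, $\EE\|m-\EE[x\mid x\in S]\|^2\le\tau^2$, so the third bound fails with probability at most $0.01$.

The failure probabilities sum to at most $2e^{-6}+1/400+0.04<0.05$.
\end{proof}

\subsection{The Fit Recovers the Feature}

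\begin{lemma}\label{lem:fit}
Given the conclusions of Lemma~\ref{lem:vote}, $\mathrm{Fit}(m)$ $\eta$-recovers the feature with probability at least $0.95$.
\end{lemma}

\begin{proof}
Now $\psi=\psi_\tau$ and $\beta=L/\tau$. Define
\begin{gather*}
R(w)=\tfrac12\|w-m\|^2,\qquad\Psi(w)=\EE\,\psi(\ip wx),\\
B(w)=\EE[\psi(\ip wx);\,h=0],\qquad Q(w)=\EE\bigl[|\ip wr|\bigm|h>0\bigr].
\end{gather*}

\textbf{Step 1: reading the background is expensive.}
Let $t_0=\max\{\tau,\gamma\|w\|/\sqrt s\}$. Integrate (A2) over thresholds from $t_0$ to $\sqrt s\|w\|$, and use the lower bound in \eqref{eq:psi}. This gives $Q(w)\le t_0+\rho B(w)/f+\rho\sqrt s\|w\|$. Since $\gamma\le\tau$,
\begin{equation}\label{eq:Q}
Q(w)\le\tau(1+2\|w\|)+\rho B(w)/f\qquad\text{for every }w .
\end{equation}

\textbf{Step 2: the shape of the loss.}
Let $\bar h=\EE[h\mid x\in S]$. As $f/(2\Lambda)\le\PP(x\in S,h\ge1)\le\PP(x\in S)\le2f$, we have $1/(4\Lambda)\le\bar h\le\Lambda$. Split $\EE[r\mid x\in S]$ according to whether $h>0$. Lemma~\ref{lem:vote} then gives
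\begin{equation}\label{eq:m}
\bigl|\ip wm-\bar h\ip wv\bigr|\le2\Lambda Q(w)+C\tau\|w\| .
\end{equation}
Let $\kappa=\lambda\EE h\le c_0\Lambda$. By \eqref{eq:psi}, $\psi(y)$ differs from $|y|$ by at most $\tau$. Since $\lambda f\le1$,
\begin{equation}\label{eq:Psi}
\bigl|\lambda\Psi(w)-\lambda B(w)-\kappa|\ip wv|\bigr|\le Q(w)+\tau .
\end{equation}
Set $w^\circ=(\bar h-\kappa)v$, so that $1/(8\Lambda)\le\|w^\circ\|\le\Lambda$. Put $F^\circ=R(0)-\frac12\|w^\circ\|^2$. From \eqref{eq:m} and \eqref{eq:Psi},
\[
R(w)+(1-\tau)\lambda\Psi(w)\ge F^\circ+\tfrac12\|w-w^\circ\|^2+(1-\tau)\lambda B(w)-C\bigl(Q(w)+\tau+\tau\|w\|\bigr).
\]
Insert \eqref{eq:Q}. We have $\lambda\ge c_0/(2f)$, so $C\rho/f\le\lambda/4$ for small $c$. We also use $\|w\|\le\Lambda+\|w-w^\circ\|$ and the arithmetic-geometric mean inequality. The result is that for every $w$,
\begin{equation}\label{eq:lower}
R(w)+(1-\tau)\lambda\Psi(w)\ge F^\circ+\tfrac14\|w-w^\circ\|^2+\tfrac12\lambda B(w)-C\tau .
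\end{equation}
At $w^\circ$, Lemma~\ref{lem:faithful} and \eqref{eq:psi} give $B(w^\circ)\le\tau e^{-L/2}+\zeta(\Lambda\sqrt s+\tau)\le C\tau f$. Then $Q(w^\circ)\le C\tau$ by \eqref{eq:Q}. So \eqref{eq:m} and \eqref{eq:Psi} give
\begin{equation}\label{eq:upper}
R(w^\circ)+\lambda\Psi(w^\circ)\le F^\circ+C\tau .
\end{equation}

\textbf{Step 3: the SGD bound.}
The loss \eqref{eq:fit} is convex. Hence its iterates satisfy
\[
\|w_t-w^\circ\|^2\le\|w_{t-1}-w^\circ\|^2-2\alpha'\bigl(\ell(w_{t-1};x_t)-\ell(w^\circ;x_t)\bigr)+\alpha'^2\|\nabla\ell(w_{t-1};x_t)\|^2 .
\]
Because $g^2\le2\beta\psi$, we have $\|\nabla\ell(w;x)\|^2\le4R(w)+4\lambda^2\beta s\,\psi(\ip wx)$. Also $2\alpha'\lambda\beta s=2c_0\tau\le\tau$ and $\alpha'T'\ge1/\tau$. Sum over $t$ and take expectations. The randomly chosen iterate $w$ satisfies
\[
\EE\bigl[(1-2\alpha')R(w)+(1-\tau)\lambda\Psi(w)\bigr]\le R(w^\circ)+\lambda\Psi(w^\circ)+\Lambda^2\tau/2\le F^\circ+C\tau,
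\]
where the last step is \eqref{eq:upper}. In particular $\EE R(w)\le Cs$, and so $2\alpha'\EE R(w)\le C\tau$. Comparing with \eqref{eq:lower} yields
\[
\EE\bigl[\|w-w^\circ\|^2+B(w)/f\bigr]\le C\tau .
\]
By Markov's inequality, the quantity in brackets is at most $20C\tau$ with probability at least $0.95$.

\textbf{Step 4: conclusion.}
On that event $1/(16\Lambda)\le\|w\|\le2\Lambda$, and $Q(w)\le C\tau$ by \eqref{eq:Q}. The output $\hat w=w/\|w\|$ satisfies
\begin{gather*}
1-\ip{\hat w}v=\tfrac12\|\hat w-v\|^2\le C\tau,\\
\EE\bigl[|\ip{\hat w}x-h|\bigm|h>0\bigr]\le\Lambda(1-\ip{\hat w}v)+Q(w)/\|w\|\le C\tau,\\
\PP\bigl(h=0,\ |\ip{\hat w}x|\ge\tfrac12\bigr)\le\frac{B(w)}{\|w\|/2-\tau}\le C\tau f .
\end{gather*}
Since $\tau=c_1\eta$ and $c_1$ is small, \eqref{eq:recover} follows.
\end{proof}

\subsection{Completing the Proof}

Lemmas~\ref{lem:vote} and~\ref{lem:fit} give success probability at least $0.9$. The token count is dominated by $T'=O(Ls/(\tau^3p))$.

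By Lemma~\ref{lem:rare}, $\Phi(a)$ fires on an independent token with probability $O(sp)$. Each anchor therefore yields $O(s)$ neurons in expectation, and there are $O(1/p)$ anchors.

One evaluation of a filter costs $O(dT)$, and one call to $\mathrm{Fit}$ costs $O(dT')$. In part (i) we filter $O(s/(\eta^2p))$ tokens and make $O(s/p)$ calls in expectation. In part (ii) we filter only the anchor and the voters on which $\Phi(a)$ fires, of which there are $O(s^2/\eta^2)$ in expectation, and we make $O(s)$ calls. The firing tests cost no more than these steps. This gives the stated running times. \qed

\section{Additional Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
(i) With probability $1-2^{-k}$ the initial token contains some other feature $v'$. Write $a=\ip wv$ and $a'=\ip w{v'}$, so that $a'\ge a$ initially. Let $Y$ be the contribution of the remaining features to $\ip wx$. Whenever $a'\ge a$,
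\[
\ip G{v'-v}=\tfrac12(1-f)\,\EE\varphi(Y+a')-\tfrac12f\,\EE\varphi(Y+a)\ge0 .
\]
So $a'\ge a$ persists, and for a unit vector $w$ this forces $a\le1/\sqrt2$.

(ii) If $v'$ is present whenever $v$ is, then $\varphi\ge0$ gives $\ip G{v'}\ge\ip Gv$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
A neuron that $\eta$-recovers a feature lies within $\sqrt{2\eta}$ of its direction. So no neuron recovers two members of the family. By Theorem~\ref{thm:main}, one round recovers each member with probability at least $0.9$, and it outputs $O(s/p)$ neurons in expectation. The family therefore has $O(s/p)$ members.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:decomp}]
Fix $i$, and put $h=h_i$ and $r=\sum_{j\ne i}h_jv_j$. We have $\sum_jh_j\le\sqrt s$. Also $2\le\EE[h\mid h>0]\le1+\Lambda\PP(h\ge1\mid h>0)$. So this is a feature in the sense of \eqref{eq:model}. Condition (A1a) holds because $|\ip{v_i}r|\le\mu\sqrt s\le\gamma/s$.

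For a unit vector $w$, let $I=\{j\ne i:|\ip w{v_j}|>\gamma/s\}$. Gershgorin's theorem gives
\[
|I|\gamma^2/s^2\le\textstyle\sum_{j\in I}\ip w{v_j}^2\le1+|I|\mu,
\]
so $|I|\le2s^2/\gamma^2$. If $|\ip wr|>\gamma/\sqrt s$, then some $j\in I$ is active. Hence
\[
\PP(h>0,\ |\ip wr|>\gamma/\sqrt s)\le|I|\rho_2f\le\rho f,
\]
which proves (A2). Apply Theorem~\ref{thm:main} with $\delta=n^{-2}$ and take a union bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zipf}]
At most $2k$ features are active in a token, except with probability $e^{-k/3}$. A fixed set of $2k$ of the directions has operator norm at most $2$, except with probability $e^{-\Omega(d)}$. So for a suitable $s=O(k)$, the background $r=x-h_iv_i$ has $\|r\|\le\sqrt s-\Lambda$, except with probability $d^{-\omega(1)}$.

Fix $i$ and the other directions, and condition $r$ on this event. Averaged over those directions, this changes the law of the $N$ tokens by $d^{-\omega(1)}$ in total variation. It leaves $h_i$, $r$ and $v_i$ independent. For large $d$, condition (A1b) holds because $k\log^2d=o(\sqrt d)$. Condition (A2) holds because $f_i\le k^{-3}\le\rho/2$.

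Apply Theorem~\ref{thm:main} with $\delta=d^{-A-1}$. This uses $O(k\log^2d/p_{\min})$ tokens, with a constant depending on $\eta$ and $A$. Summed over the features in the stated range, the exceptional sets have measure at most $\sum f_i^2\le k^{-2}=o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(i) By convexity, the relative entropy of one token given $v$, with respect to the law of $r$, is at most $4fd/s$. So the mutual information between $v$ and the sample is at most $d/25$. A fixed list of $\mathrm{poly}(d)$ vectors succeeds for a fraction at most $\mathrm{poly}(d)e^{-d/8}$ of the directions. Fano's inequality bounds the success probability by
\[
\frac{d/25+\log2}{d/8-O(\log d)}<\frac12 .
\]

(ii) Take a planted clique instance with $K=\lceil f^{-1+3\nu/4}\rceil$ and $K'=\lceil d^{1/2-\nu/2}\rceil$. Then $Nf=o(K)$ and $K=o(\sqrt N)$.

Let $\phi$ be the standard normal density and $a=1/(2\log d)$. Let $q_1$ be the density of $\mathcal N(a,1)$ conditioned on $(-\infty,\log d]$. For large $d$ we have $q_1\le2\phi$, so $q_0=2\phi-q_1$ is a density. Replace each bit $j$ by a draw from $q_j$, and multiply on the right by a random orthogonal matrix. A uniform input becomes a standard Gaussian matrix $Z$. A planted input becomes, up to $o(1)$ in total variation,
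\[
Y=a\sqrt{K'}\,\mathbf 1_Uv^\top+Z,
\]
where $v$ is uniform and $U$ is a uniform set of $K$ rows. With a fresh Gaussian matrix $Z'$, form $Y_\pm=(Y\pm Z')/\sqrt2$. These two matrices have independent noise, and signal size $a\sqrt{K'/2}\gg\sqrt{8d/s}$.

Mix $Y_+$ with fresh noise to reduce its signal size to $\sqrt{8d/s}$. Keep each row with probability $Nf/K$, and otherwise replace it by noise. Then scale by $\sqrt{s/(8d)}$. The number of rows containing $v$ is $\mathrm{Bin}(K,Nf/K)$, and their positions are uniform. This law and $\mathrm{Bin}(N,f)$ are both within $o(1)$ of $\mathrm{Poisson}(Nf)$ in total variation. So in the planted case we have produced $N$ tokens of the model, up to an error of $o(1)$.

Run the algorithm on them. Accept if some output has inner product at least $\log d$ with some row of $Y_-$. For a uniform input the outputs are independent of $Y_-$, so we accept with probability $o(1)$. For a planted input, a successful output has mean inner product at least $\frac12a\sqrt{K'/2}\gg\log d$ with each row in $U$. So we accept with probability at least $1/2-o(1)$, which contradicts the conjecture.
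\end{proof}

\end{document}
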